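# Near-Optimal Noisy Matrix Product State Learning in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix product state (MPS) on $n$ sites can be learned in polynomial time from perfect copies. We study the problem when each site of each copy passes through a known faulty channel with probability $p$, and the task is to describe the resulting mixed state in trace norm. Combining existing learners with error cancellation takes time $\mathrm{poly}(n)\,e^{O(pn)}$, which is exponential at constant noise.

We give an algorithm that runs in time $\mathrm{poly}(n)\,e^{O(\sqrt{pn})}$ for any fixed bond dimension and accuracy, with no injectivity or conditioning assumption. If Learning Parity with Noise (LPN) in dimension $\ell$ takes time $2^{\Omega(\ell/\log \ell)}$, the exponent is optimal up to a factor $\sqrt{\log (pn)}$, even for learners that make arbitrary joint measurements. The complexity at constant noise is then $\exp(\widetilde\Theta(\sqrt n))$, and polynomial-time learning ends at $p=\log^2 n/n$, up to a factor $\log\log n$. Under the same assumption, the number of copies $N$ and the time $T$ trade off as $\log N\cdot\log T=\widetilde\Theta(pn)$.

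The main tool is a recursive implementation of a regularized Petz measurement for tree codes. It also distinguishes any two far-apart locally purified matrix product density operators in quasi-polynomial time.

## 1 Introduction

This paper concerns the following family of states.

**Definition 1 (Noisy matrix product state).** A unit vector $|\psi\rangle\in(\mathbb C^d)^{\otimes n}$ belongs to $\mathrm{MPS}(D)$ if its amplitudes have the form $\mathrm{Tr}[A^{[1]}_{i_1}\cdots A^{[n]}_{i_n}]$ for $D\times D$ matrices $A^{[j]}_i$. *Noise of rate $p$* is a channel
$$\mathcal N=\bigotimes_{i=1}^n\mathcal N_i,\qquad \mathcal N_i=(1-p)\,\mathrm{id}+p\,\mathcal E_i,$$
where the $\mathcal E_i$ are arbitrary single-site channels. A *noisy MPS* is a state $\sigma=\mathcal N(\psi)$, where $\psi=|\psi\rangle\langle\psi|$.

We put $k=2+pn$, which is essentially the expected number of faults per copy. By *standard noise* we mean depolarizing, dephasing or erasure noise on qubits, with a third level serving as the erasure flag. Throughout, $d$ is a constant and $D\ge2$.

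The first polynomial-time MPS learners disentangle the chain one site at a time [LCLP10, CPF+10]. Lin, Chia and Hung [LCH25] used the fact that every interval has a reduced state of rank at most $D^2$ to disentangle along a binary tree. One of their motivations is that shallow circuits suffer less noise. Even a shallow learner, however, has to touch every site, so one layer of noise remains. The same holds for a fault-tolerant computer coupled to an unprotected system [CGK25].

This layer makes $\psi$ itself inaccessible. Under standard noise the states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ come within $2(1-p)^n$ in trace norm, so telling them apart takes $\Omega(e^{pn})$ copies. The natural target is therefore $\sigma$, which determines the outcome of every experiment on the source.

Existing methods say little about this target. Closest-MPS learners [BBK+25, LCH25, CMS26, CC26] approximate the best fidelity additively, but under depolarizing noise every pure state has fidelity $e^{-\Omega(pn)}$ with $\sigma$. Results on matrix product operator tomography give Frobenius-norm guarantees [QJG+24] or depend on a conditioning parameter [FGL+23]. Recent learners for noisy states treat random circuits [LZZ+26] or fixed-depth sources [NR26]. The best general method we know is to run an MPS learner with probabilistic error cancellation [TBG17], at cost $\mathrm{poly}(n)\,e^{O(k)}$.

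On the hardness side, noisy parity embeds into hidden Markov models [KMR+94, MR05], and hence into general matrix product density operators. It also embeds into pure MPS when the learner must measure in a fixed single-qubit basis [LCH25]. Both arguments deny the learner all access to coherence. Neither applies directly to an unrestricted learner facing weak, invertible noise. We therefore ask:

> *How does the time needed to learn a noisy MPS grow with the number of faults per copy?*

**Our results.** The logarithm of the time grows like the square root of the number of faults. For general $D$ the exponent is $\sqrt{k\log D}$, and both bounds come from the same balance. Reading coherence across a block of $L$ sites costs $e^{\Theta(pL)}$. Once the blocks are known, what remains is a problem on about $(n/L)\log D$ logical qubits. Table 1 summarizes the results.

| Problem | From earlier methods | This work |
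|---|---|---|
| Time at rate $p$ | $\mathrm{poly}(n)\,e^{O(k)}$ | $\mathrm{poly}(n)\,e^{O(\sqrt k)}$ (Theorem 1) |
| Lower bound, arbitrary measurements | – | $e^{\Omega(\sqrt{k/\log k})}$ (Theorem 4) |
| Polynomial time possible | $k=O(\log n)$ | $k=O(\log^2 n)$ (Corollary 2) |
| Polynomial time impossible | – | $k=\omega(\log^2 n\log\log n)$ (Corollary 2) |
| Copies versus time | – | $\log N\cdot\log T=\widetilde\Theta(k)$ (Theorems 2 and 4) |
| Distinguishing two known noisy MPS | $e^{O(n)}$ time [GLM+22] | $n^{O(\log n)}$ time (Corollary 1) |

*Table 1. Results for fixed $D\ge4$ and fixed accuracy. The lower bounds are for standard noise and use Assumption 1.*

## 2 Subexponential-time algorithms for noisy MPS learning

**Definition 2 (Noisy MPS learning problem).** The learner knows $D$, an accuracy $\epsilon\in(0,1)$, and noise $\mathcal N$ of rate $p\le1/4$. It receives copies of $\sigma=\mathcal N(\psi)$ for an unknown $|\psi\rangle\in\mathrm{MPS}(D)$. With probability at least $0.99$ it must output a classical description of a state $\hat\sigma$ with $\|\hat\sigma-\sigma\|_1\le\epsilon$. The description must allow any diagonal entry $\langle z|\hat\sigma|z\rangle$ to be computed within the learner's time bound.

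The learner's own gates are ideal.

**Theorem 1.** *Algorithm 2 solves the noisy MPS learning problem. It measures $\mathrm{poly}(n,D,1/\epsilon)\,e^{O(\sqrt{k\log D})}$ copies, one at a time, and runs in time*
$$\mathrm{poly}(n)\cdot(D/\epsilon)^{O(\log(k/\epsilon))}\cdot e^{O(\sqrt{k\log D})}.$$

We outline the proof here and give it in Appendix B. We may take $n\ge4$ to be a power of two, by appending noiseless sites in the state $|0\rangle$ and tracing them out at the end. For a dyadic interval $v$, write $v_0,v_1$ for its halves and $\mathcal H_v$ for its Hilbert space.

**Definition 3 (Tree code).** A *tree code of rank $R$* on a dyadic interval $B$ consists of isometries $W_v:\mathbb C^{R_v}\to\mathcal H_v$ with $R_v\le R$, one for each dyadic $v\subseteq B$. On single sites $W_v=I$. Otherwise $W_v=(W_{v_0}\otimes W_{v_1})A_v$ for an explicitly given isometry $A_v$.

The first stage is the parallel disentangling procedure of [LCH25], run with error cancellation and stopped at blocks of length $L=n/b$. It pays only for the noise inside one block. It confines $\psi$ to a known *logical space* of dimension at most $R^b$, where $R=\max(d,D^2)$.

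---

**Algorithm 1: Learning the block supports**

**Input:** Copies of $\sigma$, a number of blocks $b$ (a power of two), and an accuracy $\zeta$.

**Output:** A tree code on each of the $b$ dyadic blocks $B$.

**Procedure:**

1. For each dyadic $v$ with $2\le|v|\le n/b$, in order of increasing length:
   - Let $M_v=(W_{v_0}\otimes W_{v_1})^\dagger\psi_v(W_{v_0}\otimes W_{v_1})$, where $\psi_v$ is the reduced state of $\psi$ on $v$.
   - Using error cancellation on $v$, find a Hermitian $\hat M_v$ with $\|\hat M_v-M_v\|_1\le\zeta^2/(8n)$.
   - Let the columns of $A_v$ be the top $\min(D^2,R_{v_0}R_{v_1})$ eigenvectors of $\hat M_v$.
2. Return $W=\bigotimes_BW_B$.

---

The second stage cannot invert the noise, because the inverse can have norm $e^{\Omega(k)}$ even on the logical space. It uses a measurement that is insensitive only in the directions that the noise has already suppressed. Theorem 3 below supplies this measurement as a linear map $\mathcal P$ from logical operators to physical operators.

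---

**Algorithm 2: Noisy MPS learning**

**Input:** Copies of $\sigma$, and $D,\epsilon,\mathcal N$.

**Output:** A description of $\hat\sigma$.

**Procedure:**

1. Let $b$ be the largest power of two not exceeding $\max(1,\sqrt{k/\log D})$. Let $m$ be the least power of two that is at least $\min(n,50k^2/\epsilon^2)$. Put $\zeta=\epsilon^2/(100(R+1)^b)$.
2. Run Algorithm 1 to obtain $W$.
3. Apply Theorem 3 to each block with $m/b$ segments. Let $\mathcal P=\bigotimes_B\mathcal P_B$, with adjoint $\mathcal P^*$.
4. From copies of $\sigma$, find $\hat g$ with $\|\hat g-\mathcal P^*(\sigma)\|_1\le\zeta$.
5. Let $\mathcal G(\rho)=\mathcal P^*(\mathcal N(W\rho W^\dagger))$. From self-prepared states, find a linear map $\hat{\mathcal G}$ with $\|\hat{\mathcal G}(\rho)-\mathcal G(\rho)\|_1\le\zeta$ for all logical states $\rho$.
6. Find a logical state $\hat\rho$ that minimizes $\|\hat{\mathcal G}(\hat\rho)-\hat g\|_1$ to within $\zeta$.
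7. Return $\hat\sigma=\mathcal N(W\hat\rho W^\dagger)$.

---

Shorter blocks save copies and cost time.

**Theorem 2.** *Fix $D$ and $\epsilon$. For every $1\le b\le k$, the noisy MPS learning problem can be solved with $\mathrm{poly}(n)\,e^{O(k/b)}$ copies in time $\mathrm{poly}(n)\,e^{O(k/b+b\log 2b)}$.*

*Proof sketch.* Run Algorithm 1 with constant accuracy, and enumerate a net of $(2b)^{O(b)}$ completions of the tree. Theorem 3 gives a test for each pair of candidates. Threshold search [BO21] then selects a good candidate from $\mathrm{poly}(b)$ further copies. Appendix C gives the proof. ∎

## 3 Implementation of the Petz measurement on tree codes

The Petz map [Pet86] is a near-optimal decoder for any channel [BK02]. The general quantum algorithm for it [GLM+22] has cost polynomial in the environment dimension and in an inverse eigenvalue, and both are exponential here. Quantum belief propagation is efficient for certain tree-structured ensembles of pure states [PR25]. The next theorem covers every tree code under every product channel.

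**Theorem 3.** *Take a tree code of rank $R$ on an interval $B$, divided into $m$ dyadic segments of length $t$. Let $\mathcal N$ be noise on $B$ of any rate $p\in[0,1]$. There are an isometry $J$ into $\mathcal H_B$ and a positive definite operator $\omega$ such that the maps*
$$\Phi(X)=J^\dagger\mathcal N(W_BXW_B^\dagger)J,\qquad \mathcal P(X)=J\omega^{-1/2}\Phi(X)\,\omega^{-1/2}J^\dagger$$
*have the following properties.*

*(a) $\mathrm{Tr}\,\Phi(\rho)\ge1-m\binom t2p^2$ for every logical state $\rho$.*

*(b) $\Phi(I)\preceq\omega$ and $\mathrm{Tr}\,\omega\le R_B+1$.*

*(c) Given $X$ with $\|X\|\le1$, a circuit whose top-left block is within $\eta$ of $\mathcal P(X)/2$ can be built and run in time $\mathrm{poly}(n)\,(Rm\log(n/\eta))^{O(\log 2m)}$.*

*Proof sketch.* The isometry $J$ keeps the states with at most one fault per segment, so each segment has polynomial dimension. We define $\omega$ up the tree so that, at each node, it is within a factor $\mathrm{poly}(R)$ of the tensor product of the children's operators. Its eigenvalues can be exponentially small. Two resolvent integrals nevertheless express all the data at a node through the children's data and inverses of well-conditioned operators. Each of the $\log_2 m$ levels therefore multiplies the cost by a polynomial. Appendix D gives the proof. ∎

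**Corollary 1.** *Let $|\psi\rangle,|\psi'\rangle\in\mathrm{MPS}(D)$ and a product channel $\mathcal N$ be given, and put $\delta=\|\mathcal N(\psi)-\mathcal N(\psi')\|_1$. There is a single-copy test, running in time $(nD\log(2/\eta))^{O(\log n)}$, whose acceptance probabilities on the two noisy states differ by at least $\delta^2/12-\eta$.*

The channel may discard part of each site, so the corollary applies to all locally purified matrix product density operators.

## 4 Lower bounds and hardness for learning noisy MPS

For $s\in\mathbb F_2^\ell$, let $P_s$ be the distribution of $(x,\langle s,x\rangle\oplus e)$, where $x$ is uniform and $e\sim\mathrm{Ber}(1/8)$. Let $U$ be uniform on $\mathbb F_2^{\ell+1}$.

**Assumption 1 (Subexponential LPN).** Every quantum circuit that distinguishes classical samples of $P_s$, for a uniform secret $s$, from samples of $U$ with advantage $1/2$ has size $2^{\Omega(\ell/\log\ell)}$.

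This says that the algorithm of Blum, Kalai and Wasserman [BKW03] is optimal up to the constant in the exponent.

**Theorem 4.** *Suppose Assumption 1 holds. Let $D\ge4$, let $\epsilon=1/5$, and let $\mathcal N$ be standard noise of rate $0<p\le1/4$. Every learner that uses $N$ copies and time $T\ge\max(n,N)$, with arbitrary joint measurements, satisfies*
$$\log(DT)\cdot\log(kDN)=\Omega\!\left(\frac{k\log D}{\log(k\log D)}\right).$$
*In particular, $DT\ge\exp\Omega\big(\sqrt{k\log D/\log(k\log D)}\big)$.*

*Proof sketch.* As in [LCH25], the bond carries a running parity. We encode each group of about $\log_2D$ input bits in a classical code of length $L$. The encoded bits survive the noise, while coherence between codewords decays as $e^{-\Omega(pL)}$. Once $pL$ exceeds a multiple of $\log(kDN)$, all $N$ copies can be simulated from classical LPN samples of dimension about $(n/L)\log_2 D$. Appendix E gives the proof. ∎

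**Corollary 2.** *Fix $D\ge4$ and $\epsilon\le1/5$, take standard noise, and suppose Assumption 1 holds.*

1. *For constant $p\in(0,1/4]$, the optimal time lies between $e^{\Omega(\sqrt{n/\log n})}$ and $e^{O(\sqrt n)}$.*
2. *Polynomial time is possible for $p=O(\log^2n/n)$ and impossible for $p=\omega(\log^2n\log\log n/n)$.*
3. *There is a constant $C$ such that, for $n^C\le N\le e^{\sqrt k}$, the optimal time $T$ with $N$ copies satisfies $\Omega(k/\log k)\le\log N\cdot\log T\le O(k\log k)$.*

*Proof.* The lower bounds follow from Theorem 4. The upper bounds are unconditional. They follow from Theorem 1, and from Theorem 2 with $b=\Theta(k/\log N)$. ∎

### 4.1 Discussion and open questions

Efficient learning continues well after the noisy state has lost its resemblance to a pure one. With depolarizing noise and $k=\log^2n$, every pure state has fidelity $n^{-\Omega(\log n)}$ with $\sigma$. At constant noise, on the other hand, no reduction of circuit depth can make learning efficient, since Theorem 4 needs only one noisy layer. Several questions remain.

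- **Closing the gaps.** The exponents differ by the square root of the logarithm in Assumption 1. Theorem 1 also has a quasi-polynomial factor in $D/\epsilon$, which a polynomial-time version of Theorem 3 would remove.
- **Unknown noise.** Our algorithms use an exact description of $\mathcal N$. Does the same exponent suffice when the noise must be learned too?
- **Other outputs.** The reduction also rules out testing whether $\sigma$ equals a fixed known state. It does not cover learners that output only a preparation circuit for $\hat\sigma$.
- **Small bond dimension.** Is constant noise tractable for $D=2$ or $D=3$?

## References

[BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC 2025.

[BK02] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J. Math. Phys., 2002.

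[BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM, 2003.

[BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021. arXiv:2011.10908.

[CC26] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

[CGK25] J. Cotler, W. Gong, I. Kannan. Noisy quantum learning theory. arXiv:2512.10929.

[CMS26] M. Caro, N. McHugh, S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.

[CPF+10] M. Cramer et al. Efficient quantum state tomography. Nat. Commun., 2010.

[FGL+23] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé, A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.

[GLM+22] A. Gilyén, S. Lloyd, I. Marvian, Y. Quek, M. Wilde. Quantum algorithm for Petz recovery channels and pretty good measurements. Phys. Rev. Lett., 2022.

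[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. arXiv:1806.01838.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC 1994.

[LCH25] C.-Y. Lin, N.-H. Chia, S.-H. Hung. Efficient matrix product state learning in logarithmic depth. arXiv:2510.07798.

[LCLP10] O. Landon-Cardinal, Y.-K. Liu, D. Poulin. Efficient direct tomography for matrix product states. arXiv:1002.4632.

[LZZ+26] C. Li et al. Efficient noisy quantum state and process tomography. arXiv:2603.01521.

[MR05] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC 2005.

[NR26] Absence and presence of noise-robust quantum learning advantage. arXiv:2612.11662.

[Pet86] D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. Commun. Math. Phys., 1986.

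[PR25] C. Piveteau, J. Renes. Efficient and optimal quantum state discrimination via quantum belief propagation. arXiv:2509.19441.

[QJG+24] Z. Qin, C. Jameson, Z. Gong, M. Wakin, Z. Zhu. Quantum state tomography for matrix product density operators. arXiv:2306.09432.

[TBG17] K. Temme, S. Bravyi, J. Gambetta. Error mitigation for short-depth quantum circuits. Phys. Rev. Lett., 2017.

[TKR+10] K. Temme, M. Kastoryano, M. B. Ruskai, M. Wolf, F. Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. J. Math. Phys., 2010.

## Appendix A: Background Knowledge

In the algorithms we treat linear algebra on explicit matrices as exact and allow arbitrary two-site gates. The operator norm is $\|\cdot\|$, and logarithms are natural unless marked.

### A.1 Matrix product states

**Fact A.1** ([LCH25, Lemma A.1]). If $|\psi\rangle\in\mathrm{MPS}(D)$, its reduced state on any interval has rank at most $D^2$.

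### A.2 Block-encodings

A unitary $V$ *encodes $M$ at scale $\alpha$* if its block $(\langle0|\otimes I)V(|0\rangle\otimes I)$ equals $M/\alpha$. The error of an approximate encoding is the distance of its block from $M/\alpha$. On a state $\tau$, the Hadamard test for $V$ accepts with probability $\frac12+\frac1{2\alpha}\mathrm{Re}\,\mathrm{Tr}[M\tau]$. Adding a phase gate gives the imaginary part.

**Fact A.2** ([GSLW19]).

1. An explicit $Q\times Q$ matrix of norm at most $\alpha$ can be encoded at scale $\alpha$ with $\mathrm{poly}(Q)$ gates.
2. Encodings can be adjoined, multiplied and tensored, and scales multiply. A combination $\sum_jc_jM_j$ can be encoded at scale $\sum_j|c_j|\alpha_j$.
3. Let a Hermitian $H$ be encoded at scale $\alpha$. If $f$ is a real polynomial of degree $q$ with $|f|\le1/2$ on $[-1,1]$, then $f(H/\alpha)$ can be encoded at scale $1$ with $O(q)$ calls.
4. If $G\succeq\kappa I$ is encoded at scale $\alpha$, then $G^{-1}$ can be encoded at scale $O(1/\kappa)$ and error $\eta$ with $\mathrm{poly}(\alpha/\kappa,\log(1/\eta))$ calls.
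5. If $M$ is encoded at scale $\alpha\ge 2\beta$ and $\|M\|\le\beta$, then $M$ can be encoded at scale $2\beta$ and error $\eta$ with $\mathrm{poly}(\alpha/\beta,\log(1/\eta))$ calls.

Calls may be controlled or inverted. Each costs additional gates linear in the number of ancillas, and the circuits can be computed in polynomial time.

We will nest these constructions, so we record that errors accumulate linearly.

**Lemma A.3.** *Suppose the block $M'$ of $V$ is within $\eta\le1/4$ of a matrix $M$ with $\|M\|\le1/2$. Then some unitary within $O(\eta)$ of $V$ has block exactly $M$.*

*Proof.* By polar decomposition,
$$V(|0\rangle\otimes I)=|0\rangle\otimes M'+Y(I-M'^\dagger M')^{1/2},$$
where $Y$ is an isometry whose range is orthogonal to the ancilla state $|0\rangle$. Replacing $M'$ by $M$ gives another isometry. It is within $O(\eta)$ of the first, because the square root is Lipschitz on operators that are at least $\frac7{16}I$. Two isometries at distance $O(\eta)$ differ by a unitary within $O(\eta)$ of the identity. Multiply $V$ by that unitary. ∎

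The condition $\|M\|\le1/2$ can always be met by doubling the scale. A circuit that makes $q$ calls to encodings of error $\eta$ is thus within $O(q\eta)$ of one that calls exact encodings.

### A.3 Error cancellation and threshold search

**Lemma A.4** (after [TBG17]). *Let $K$ act on an interval $v$ and be encoded at scale $1$. Then $\mathrm{Tr}[K\psi_v]$ can be estimated to error $\eta$, with failure probability $\delta$, from $O(e^{6p|v|}\eta^{-2}\log(2/\delta))$ copies of $\sigma$.*

*Proof.* We have $\mathcal N_i^{-1}=\sum_{j\ge0}(-p)^j(1-p)^{-j-1}\mathcal E_i^j$. Grouping even and odd $j$ writes this as a signed combination of two channels, with total weight $(1-2p)^{-1}\le e^{3p}$. At each site of $v$, apply one of the two channels with probability proportional to its weight. Run the Hadamard test, and multiply its $\pm1$ outcome by the signs and by $(1-2p)^{-|v|}$. The estimator is unbiased and bounded by $e^{3p|v|}$, so Hoeffding's inequality applies. ∎

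**Fact A.5** ([BO21, Theorem 1.1]). Take tests $0\preceq E_1,\dots,E_q\preceq I$, thresholds $\theta_i\in[0,1]$ and a slack $\xi$. Using $\mathrm{poly}(\log q,1/\xi,\log(1/\delta))$ copies of $\sigma$, one can either find $j$ with $\mathrm{Tr}[E_j\sigma]>\theta_j-\xi$, or report that $\mathrm{Tr}[E_i\sigma]\le\theta_i$ for all $i$. The answer is wrong with probability at most $\delta$.

That algorithm goes through the tests in order, each time coherently counting the accepting copies and applying a randomized threshold. Its time is therefore polynomial in $q$, the number of copies and the size of the test circuits.

## Appendix B: Correctness of Algorithm 2

**Lemma B.1.** *With probability $0.999$, Algorithm 1 returns $W$ such that the unit vector $|\chi\rangle\propto W^\dagger|\psi\rangle$ satisfies $\|\psi-W\chi W^\dagger\|_1\le\zeta$. It uses $\mathrm{poly}(n,D,1/\zeta)\,e^{O(k/b)}$ copies and time.*

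*Proof.* Put $\eta=\zeta^2/(8n)$. Each entry of $M_v$ is the expectation in $\psi_v$ of an operator $|w\rangle\langle w'|$, where $w$ and $w'$ are prepared by known tree circuits. Since $p|v|\le k/b$, Lemma A.4 and a union bound give the stated cost. Assume that all estimates succeed.

By Fact A.1, $M_v$ has rank at most $D^2$. Its support therefore lies in the range of a projector $\Pi$ of the same rank as $A_vA_v^\dagger$. By the choice of $A_v$,
$$\mathrm{Tr}[A_vA_v^\dagger M_v]\ge\mathrm{Tr}[A_vA_v^\dagger\hat M_v]-\eta\ge\mathrm{Tr}[\Pi\hat M_v]-\eta\ge\mathrm{Tr}\,M_v-2\eta .$$
Let $\lambda_v=1-\mathrm{Tr}[W_vW_v^\dagger\psi_v]$, which vanishes on single sites. The union bound for commuting projectors gives $1-\mathrm{Tr}\,M_v\le\lambda_{v_0}+\lambda_{v_1}$. Hence $\lambda_v\le\lambda_{v_0}+\lambda_{v_1}+2\eta$. There are fewer than $n$ internal nodes, so
$$1-\|W^\dagger|\psi\rangle\|^2\le\sum_B\lambda_B\le2n\eta=\zeta^2/4.$$
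Finally, $\|\psi-W\chi W^\dagger\|_1=2(1-\|W^\dagger|\psi\rangle\|^2)^{1/2}$. ∎

The next lemma says that $\mathcal P$ detects every logical difference that survives the noise. It rests on the $\chi^2$ bound for the trace norm [TKR+10].

**Lemma B.2.** *Apply Theorem 3 to one or more disjoint blocks, with $m$ segments of length $t$ in total. Let $W,J,\Phi,\omega,\mathcal P$ denote the tensor products over the blocks, and put $\theta=m\binom t2p^2$. If $\Delta$ is the difference of two logical states, then*
$$\|\mathcal N(W\Delta W^\dagger)\|_1\le4\sqrt\theta+\Big(\mathrm{Tr}\,\omega\cdot\mathrm{Tr}\big[\mathcal P(\Delta)\,\mathcal N(W\Delta W^\dagger)\big]\Big)^{1/2}.$$

*Proof.* Let $\tau=\mathcal N(W\rho W^\dagger)$ for a logical state $\rho$. Theorem 3(a) and the union bound give $\mathrm{Tr}[JJ^\dagger\tau]\ge1-\theta$. The gentle measurement lemma then gives $\|\tau-JJ^\dagger\tau JJ^\dagger\|_1\le2\sqrt\theta$. Applying this to both states,
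$$\|\mathcal N(W\Delta W^\dagger)\|_1\le4\sqrt\theta+\|\Phi(\Delta)\|_1 .$$
Put $Z=\omega^{-1/4}\Phi(\Delta)\omega^{-1/4}$. Hölder's inequality gives
$$\|\Phi(\Delta)\|_1\le\|\omega^{1/4}\|_4^2\,\|Z\|_2=(\mathrm{Tr}\,\omega)^{1/2}\|Z\|_2.$$
By definition of $\mathcal P$, we have $\|Z\|_2^2=\mathrm{Tr}[\mathcal P(\Delta)\mathcal N(W\Delta W^\dagger)]$. ∎

**Proof of Theorem 1.**

*Accuracy.* If $m=n$, then $t=1$ and $\theta=0$. Otherwise $\theta\le k^2/(2m)\le\epsilon^2/100$.

The map $\mathcal P$ is completely positive, and $\mathcal P(I)\preceq I$ by Theorem 3(b). Hence $\mathcal P^*$ contracts the trace norm, and Lemma B.1 gives $\|\mathcal P^*(\sigma)-\mathcal G(\chi)\|_1\le\zeta$. The objective in step 6 is thus at most $3\zeta$ at $\chi$, and at most $4\zeta$ at $\hat\rho$.

Put $\Delta=\hat\rho-\chi$. Passing from $\mathcal G(\hat\rho)$ through $\hat{\mathcal G}(\hat\rho)$, $\hat g$ and $\mathcal P^*(\sigma)$ to $\mathcal G(\chi)$ gives $\|\mathcal G(\Delta)\|_1\le7\zeta$. Since $\|\Delta\|\le1$,
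$$\mathrm{Tr}[\mathcal P(\Delta)\mathcal N(W\Delta W^\dagger)]=\mathrm{Tr}[\Delta\,\mathcal G(\Delta)]\le7\zeta .$$
Also $\mathrm{Tr}\,\omega\le(R+1)^b$. Lemmas B.1 and B.2 now yield
$$\|\hat\sigma-\sigma\|_1\le\zeta+4\sqrt\theta+\sqrt{7\zeta(R+1)^b}\le(0.01+0.4+0.3)\,\epsilon<\epsilon .$$

*Cost.* Let $K=(R+1)^b$. The choice of $b$ gives $k/b=O(\sqrt{k\log D})$ and $K=\mathrm{poly}(D)\,e^{O(\sqrt{k\log D})}$. So step 2 is within the stated bounds.

The entries of $\mathcal P^*(\sigma)$ are the numbers $\mathrm{Tr}[\mathcal P(|a\rangle\langle a'|)\sigma]$. Matrix units factor over the blocks, so Theorem 3(c) encodes $\mathcal P(|a\rangle\langle a'|)$ at scale $2^b\le K$. Step 4 therefore takes $\mathrm{poly}(K/\epsilon)$ Hadamard tests, with encoding error $\eta=1/\mathrm{poly}(K/\epsilon)$.

Step 5 applies the same procedure to $\mathcal N(W\rho W^\dagger)$ for the logical states $|a\rangle$, $(|a\rangle+|a'\rangle)/\sqrt2$ and $(|a\rangle+i|a'\rangle)/\sqrt2$. These determine $\mathcal G$ linearly, with a $\mathrm{poly}(K)$ loss of accuracy. Both steps can be made to fail with probability at most $0.001$. Step 6 is a semidefinite program of size $\mathrm{poly}(K)$.

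Since $m=O(k^2/\epsilon^2)$ and $b\le k$, one Hadamard test takes time
$$\mathrm{poly}(n)\,(Dk\log n/\epsilon)^{O(\log(k/\epsilon))}\le\mathrm{poly}(n)\,e^{O(\sqrt k)}\,(D/\epsilon)^{O(\log(k/\epsilon))}.\tag{1}$$
Here we used $\log^2k=O(\sqrt k)$ and $\log\log n\cdot\log(k/\epsilon)\le(\log\log n)^2+\log^2(k/\epsilon)$. Multiplying by the number of tests gives the time bound.

Finally, the expectation in $\hat\sigma$ of any product operator takes time $\mathrm{poly}(n,K)$ to compute. Apply $\mathcal N_i^*$ at each site, contract up each tree, and pair the result with $\hat\rho$. ∎

## Appendix C: Learning from few copies

**Proof of Theorem 2.** Round $b$ down to a power of two. Put $\gamma=\epsilon^2/2000$ and run Algorithm 1 with $\zeta=\gamma/100$.

*Candidates.* The vector $|\chi\rangle$ of Lemma B.1 is obtained from $|\psi\rangle$ by linear maps on the individual blocks. Its reduced state on any interval of blocks therefore has rank at most $D^2$. The support of a reduced state lies in the tensor product of the supports on its two halves. Hence $W|\chi\rangle$ is described by the learned codes, by $b-1$ further isometries of bounded size, and by a unit vector at the root.

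Let each of these $b$ objects range over a $\zeta/(2b)$-net in operator norm, for every choice of dimensions. This gives a list of $H=(2b)^{O(b)}$ pure states $\phi_h$. One of them satisfies $\|\phi_{h^*}-\psi\|_1\le2\zeta$. Write $\sigma_h=\mathcal N(\phi_h)$.

*Tests.* For a pair $h,h'$, take the sum of their two subspaces at each node, and the span of $|\phi_h\rangle,|\phi_{h'}\rangle$ at the root. This is a tree code of rank $2R$ with root dimension at most $2$. Apply Theorem 3 to it, with $m$ as in Algorithm 2. Then $\mathrm{Tr}\,\omega\le3$ and $4\sqrt\theta\le0.4\epsilon$.

Let $\Delta$ represent $\phi_h-\phi_{h'}$ in this code, and let $E_{hh'}$ be the Hadamard test for $\mathcal P(\Delta)$ at scale $2$. If $\|\sigma_h-\sigma_{h'}\|_1\ge\epsilon/2$, Lemma B.2 shows that the ideal test separates the two states by at least $(\epsilon/10)^2/12$. With a small constant encoding error, the actual test separates them by at least $\gamma$.

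For every test $E$ and every candidate $h$, prepare copies of $\sigma_h$ and obtain an estimate $a_E(h)$ of $\mathrm{Tr}[E\sigma_h]$ to within $\gamma/100$. This uses no copies of $\sigma$. For every $E$ we then have $|a_E(h^*)-\mathrm{Tr}[E\sigma]|\le\gamma/50$.

*Selection.* We use a standard halving argument. Keep a set of live candidates, initially all of them. Let $\mu_E$ be a median of $a_E(h)$ over the live set. Apply Fact A.5 with slack $\gamma/10$ to the tests $E$ with thresholds $\mu_E+\gamma/5$, and to the tests $I-E$ with thresholds $1-\mu_E+\gamma/5$.

If the search finds $\mathrm{Tr}[E\sigma]>\mu_E+\gamma/10$, delete every $h$ with $a_E(h)\le\mu_E$. Treat the opposite deviation symmetrically. At least half of the live candidates are deleted, and $h^*$ survives.

Within $1+\log_2H$ rounds the search therefore reports that $|\mathrm{Tr}[E\sigma]-\mu_E|\le\gamma/5$ for all $E$. Return $\sigma_h$ for any $h$ that satisfies $|a_E(h)-\mu_E|\le\gamma/4$ for all $E$. The candidate $h^*$ qualifies. No test separates $\sigma_h$ from $\sigma_{h^*}$ by more than $\gamma/2+\gamma/50<\gamma$, so
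$$\|\sigma_h-\sigma\|_1<\epsilon/2+2\zeta<\epsilon.$$

Choose the failure probabilities so that they sum to at most $0.01$. Selection uses $\mathrm{poly}(\log H)=\mathrm{poly}(b)$ copies and $\mathrm{poly}(H)$ runs of test circuits. By (1), each run takes time $\mathrm{poly}(n)\,e^{O(\sqrt k)}$. Since $\sqrt k\le k/b+b$, adding the cost from Lemma B.1 proves the theorem. ∎

## Appendix D: Implementation of the Petz measurement

**Proof of Theorem 3.**

*Step 1: the segments.* For a dyadic $v$ contained in a segment, let $\mathcal K_v$ be the span of all vectors $KW_v|a\rangle$, where $K$ acts on a single site of $v$. This space contains the range of $W_v$ and has dimension at most $Rd^2|v|$. Moreover $\mathcal K_v\subseteq\mathcal K_{v_0}\otimes\mathcal K_{v_1}$.

We may therefore choose isometries $J_v=(J_{v_0}\otimes J_{v_1})\tilde A_v$ onto the spaces $\mathcal K_v$. The matrices $\tilde A_v$ are found in time $\mathrm{poly}(n,R)$, by tracking the coordinates of the spanning vectors up the tree. Put $\Phi_v(X)=J_v^\dagger\mathcal N(W_vXW_v^\dagger)J_v$. These maps are computed in the same time from
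$$\Phi_v(X)=\tilde A_v^\dagger\,(\Phi_{v_0}\otimes\Phi_{v_1})(A_vXA_v^\dagger)\,\tilde A_v .$$

Above the segments, put $J_v=J_{v_0}\otimes J_{v_1}$, so that the same recursion holds with $\tilde A_v=I$. Let $J=J_B$. Regard $\mathcal N$ as a mixture over sets of faulty sites. If no segment has two faults, the output is supported in the range of $J$. A union bound over pairs of sites in a common segment proves (a).

*Step 2: the reference operators.* Put $\kappa=(R+1)^{-2}$. For a segment $v$, define $\omega_v=\Phi_v(I)+I/\dim\mathcal K_v$. For a node above the segments, define
$$\nu=\omega_{v_0}\otimes\omega_{v_1},\qquad\omega_v=\Phi_v(I)+\kappa\nu .$$
Each $\Phi_v$ is completely positive and does not increase the trace. By induction, $\omega_v\succ0$, $\Phi_v(I)\preceq\omega_v$ and $\mathrm{Tr}\,\omega_v\le R_v+1$. This proves (b) with $\omega=\omega_B$.

Since $A_vA_v^\dagger\preceq I$, we have $\Phi_v(I)\preceq\nu$ above the segments. Hence
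$$\kappa\nu\preceq\omega_v\preceq2\nu .\tag{2}$$
It follows that $\|\log\omega_v\|\le\|\log\omega_{v_0}\|+\|\log\omega_{v_1}\|+\log(1/\kappa)$. All the operators $\log\omega_v$ and $\log\nu$ therefore have norm at most some $\Lambda=O(m\log(nR))$.

Put $\Theta_v(X)=\omega_v^{-1/2}\Phi_v(X)\omega_v^{-1/2}$. This map is completely positive with $\Theta_v(I)\preceq I$, so $\|\Theta_v(X)\|\le\|X\|$. The *data at $v$* are:

- an encoding of $\log\omega_v$ at scale $2\Lambda$;
- an encoding of $\Theta_v(X)$ at scale $2$, for any given $X$ with $\|X\|\le1$.

At a segment these matrices are explicit, and Fact A.2(1) applies.

*Step 3: two integral formulas.* Fix a node $v$ above the segments, and put
$$Z(X)=(\Theta_{v_0}\otimes\Theta_{v_1})(A_vXA_v^\dagger),\qquad G=Z(I)+\kappa I,\qquad F=\omega_v^{-1/2}\nu^{1/2}.$$
Since $Z(X)=\nu^{-1/2}\Phi_v(X)\nu^{-1/2}$, we have
$$\omega_v=\nu^{1/2}G\nu^{1/2},\qquad\Theta_v(X)=FZ(X)F^\dagger,$$
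and $\kappa I\preceq G\preceq2I$ by (2). For $u\in\mathbb R$ define
$$S_u=\Big(\frac{\nu}{\nu+e^u}\Big)^{1/2},\qquad C_u=\Big(\frac{e^u}{\nu+e^u}\Big)^{1/2},\qquad G_u=S_uGS_u+C_u^2 .$$
As $S_u^2+C_u^2=I$, we have $\kappa I\preceq G_u\preceq2I$ for every $u$. Direct multiplication gives
$$\omega_v+e^u=(\nu+e^u)^{1/2}\,G_u\,(\nu+e^u)^{1/2}.$$
Inverting this identity yields
$$e^{u/2}(\omega_v+e^u)^{-1}\nu^{1/2}=C_uG_u^{-1}S_u,\qquad e^u(\omega_v+e^u)^{-1}=C_uG_u^{-1}C_u .$$
For $x>0$ we have the scalar identities
$$x^{-1/2}=\frac1\pi\int_{\mathbb R}\frac{e^{u/2}}{x+e^u}\,du,\qquad\log x=\int_{\mathbb R}\Big(\frac{e^u}{1+e^u}-\frac{e^u}{x+e^u}\Big)du .$$
Apply the first to $\omega_v$. Apply the second to $\omega_v$ and to $\nu$, and subtract. This gives
$$F=\frac1\pi\int_{\mathbb R}C_uG_u^{-1}S_u\,du,\qquad\log\omega_v=\log\nu+\int_{\mathbb R}C_u(I-G_u^{-1})C_u\,du .\tag{3}$$
We have not assumed that $G$ and $\nu$ commute.

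Note that $G_u-I=S_u(G-I)S_u$, so $\|I-G_u^{-1}\|\le\kappa^{-1}\|S_u\|^2$. Both integrands in (3) therefore have norm at most
$$\kappa^{-1}\min(\|S_u\|,\|C_u\|)\le\kappa^{-1}\min\big(1,e^{-(|u|-\Lambda)/2}\big).$$
Their derivatives in $u$ have norm $O(\kappa^{-2})$. Up to error $\xi$, each integral is thus a Riemann sum over $|u|\le\Lambda+O(\log(R/\xi))$, on a uniform grid with $\mathrm{poly}(R,\Lambda,1/\xi)$ points.

*Step 4: one level of the circuit.* Suppose that the data at $v_0$ and $v_1$ are exact. Expanding $A_vXA_v^\dagger$ in matrix units encodes $Z(X)$ and $G$, with scale and number of calls $\mathrm{poly}(R)$. The identity $\log\nu=\log\omega_{v_0}\otimes I+I\otimes\log\omega_{v_1}$ encodes $\log\nu$ at scale $4\Lambda$.

Store the grid point $u$ in a register of logarithmic size. Reversible arithmetic on this register encodes the Hermitian operator $\bigoplus_u(\log\nu-u)$ at a scale $\alpha=O(\Lambda+\log(R/\xi))$.

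Let $f(x)=(1+e^{-x})^{-1/2}$, so that $S_u=f(\log\nu-u)$ and $C_u=f(u-\log\nu)$. On the strip $|\mathrm{Im}\,x|\le\pi/2$ we have $\mathrm{Re}(1+e^{-x})\ge1$, so $f$ is analytic there and bounded by $1$. Its Chebyshev series on $[-\alpha,\alpha]$ therefore reaches error $\xi$ at degree $O(\alpha\log(\alpha/\xi))$.

Now apply Fact A.2 in the following order.

1. Part 3 encodes $\bigoplus_uS_u$ and $\bigoplus_uC_u$ at constant scale.
2. Parts 2 and 4 encode $\bigoplus_uG_u$, its inverse, and both integrands of (3).
3. Treat the $u$ register as an ancilla prepared in uniform superposition. This averages over the grid with a single call, and encodes both Riemann sums at scale $O(\alpha/\kappa)$.
4. Part 2 encodes $\log\omega_v$ and $FZ(X)F^\dagger$.
5. Part 5 restores the scales $2\Lambda$ and $2$, using the norm bounds from Step 2.

There are constantly many stages, and Lemma A.3 controls the error between them. We thus obtain the data at $v$ with error $\eta_0$, using
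$$\Gamma=\mathrm{poly}(R,\Lambda,\log(1/\eta_0))$$
calls to the children's data.

*Step 5: all levels.* There are $h=\log_2m$ levels. By Lemma A.3, error $e$ in the children's data gives error at most $O(\Gamma e)+\eta_0$ at the parent. The error at the root is therefore $O(\Gamma)^h\eta_0$. This is at most $\eta$ for a choice with
$$\log(1/\eta_0)=O\big(h^2+h\log(R\Lambda)+\log(1/\eta)\big),$$
and then $\Gamma=\mathrm{poly}(R,m,\log(n/\eta))$.

The circuit makes at most $\Gamma^h$ calls to segment circuits of size $\mathrm{poly}(n,R)$. Each level multiplies the number of ancillas by a constant and adds at most $\mathrm{poly}(\Gamma)$. Conjugating $\Theta_B(X)$ by the tree circuit for $J$ proves (c). ∎

**Proof of Corollary 1.** At each dyadic interval of length at least two, take the sum of the supports of the two reduced states. By Fact A.1 these spaces form a tree code of rank $\max(d,2D^2)$, with root dimension at most $2$. It is computed by contracting the two MPS. Every product channel is noise of rate $1$, so Theorem 3 applies with $m=n$ and $t=1$. Then $\theta=0$ and $\mathrm{Tr}\,\omega\le3$.

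Let $\Delta$ represent $\psi-\psi'$. Lemma B.2 gives $\mathrm{Tr}[\mathcal P(\Delta)\mathcal N(\psi-\psi')]\ge\delta^2/3$. The Hadamard test at scale $2$ and error $\eta$ therefore has gap at least $\delta^2/12-\eta$. ∎

## Appendix E: Weak noise makes MPS learning hard

Set
$$r=\lfloor\log_2D\rfloor-1,\qquad\lambda=\log(1000\,kDN),\qquad L=\lceil8\lambda/p\rceil,\qquad b=\lfloor n/L\rfloor .$$
If $b\le1$, then $k=O(\lambda)$, and Theorem 4 holds because $\log(DT)\ge\log D$. Assume from now on that $b\ge2$, and put $\ell=r(b-1)$. Then
$$\ell=\Theta\Big(\frac{k\log D}{\lambda}\Big),\qquad b\,2^re^{-\lambda}\le\frac1{1000N}.\tag{4}$$

Choose a linear map $c:\mathbb F_2^r\to\mathbb F_2^L$ that sends every nonzero message to a word of weight at least $L/4$. Such a map exists, since a random one fails with probability at most $2^re^{-L/8}<1$. Split $x\in\mathbb F_2^\ell$ into $r$-bit pieces $x^1,\dots,x^{b-1}$, and for a bit $y$ put
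$$\mathrm{Enc}(x,y)=c(x^1)\cdots c(x^{b-1})\;c(y0^{r-1})\;0^{n-bL}.$$
For $P\in\{P_s\}_s\cup\{U\}$, define
$$|\psi_P\rangle=\sum_{x,y}\sqrt{P(x,y)}\,|\mathrm{Enc}(x,y)\rangle,\qquad\sigma_P=\mathcal N(\psi_P),$$
$$\bar\sigma_P=\sum_{x,y}P(x,y)\,\mathcal N\big(|\mathrm{Enc}(x,y)\rangle\langle\mathrm{Enc}(x,y)|\big).$$
One classical sample of $P$ suffices to prepare one copy of $\bar\sigma_P$. Let $Q_P$ be the computational-basis distribution of $\bar\sigma_P$.

**Lemma E.1.** *$|\psi_P\rangle\in\mathrm{MPS}(D)$.*

*Proof.* Consider a cut inside block $j$ or at its right end. Fix the message of block $j$ and the contribution of the earlier blocks to $\langle s,x\rangle$. The corresponding part of the sum is a product across the cut, because the amplitude depends only on $y\oplus\langle s,x\rangle$. For $P=U$, fixing the message is enough. Every such cut therefore has Schmidt rank at most $2^{r+1}\le D$, and cuts in the padding have rank one. Successive Schmidt decompositions give the MPS. ∎

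**Lemma E.2.** *$\frac12\|\sigma_P-\bar\sigma_P\|_1\le1/(1000N)$.*

*Proof.* Call a set of faulty sites good if, in each block, it meets the support of every nonzero codeword. By (4), a random set of faults fails to be good with probability at most $b2^r(1-p)^{L/4}\le1/(1000N)$.

For a good set, linearity of $c$ implies that any two distinct encodings differ at a faulty site. Standard noise has $\mathcal E_i(|0\rangle\langle1|)=\mathcal E_i(|1\rangle\langle0|)=0$, so every off-diagonal term of $\psi_P$ is annihilated. Conditioned on a good set, the two states coincide. ∎

**Lemma E.3.** *For every $s$, the total variation distance between $Q_{P_s}$ and $Q_U$ is at least $0.37$.*

*Proof.* Decode each block to its nearest codeword. A wrong codeword differs from the correct one in $w\ge L/4\ge8\lambda$ places. It can be chosen only if at least half of those places are faulty. Since $p\le1/4$, Hoeffding's inequality bounds this probability by $e^{-w/8}\le e^{-\lambda}$. By (4), the decoder recovers $(x,y)$ except with probability $0.001$. The distance between $P_s$ and $U$ is $3/8$, and $3/8-0.002>0.37$. ∎

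**Proof of Theorem 4.** Given samples of an unknown $P$, prepare $N$ copies of $\bar\sigma_P$ and run the learner on them. By Lemmas E.1 and E.2, its output satisfies $\|\hat\sigma-\sigma_P\|_1\le1/5$ with probability at least $0.989$. In that case the diagonal $\hat Q$ of $\hat\sigma$ is within $0.101$ of $Q_P$ in total variation.

Let $A=\{z:\hat Q(z)>Q_U(z)\}$. Membership in $A$ can be decided in time $T+\mathrm{poly}(n,D)$, because $Q_U$ is a product over the blocks. If $P=U$, then $Q_P(A)-Q_U(A)=0$. If $P=P_s$, Lemma E.3 gives
$$Q_P(A)-Q_U(A)\ge d_{\mathrm{TV}}(\hat Q,Q_U)-0.101\ge0.37-0.202>0.16 .$$
Evaluating the probabilities to $O(n)$ bits preserves a margin of $0.15$. Constantly many further samples of $P$, together with self-generated samples of $U$, distinguish the two cases with advantage above $1/2$.

The distinguisher has size $\mathrm{poly}(n,D,T)=\mathrm{poly}(DT)$. Assumption 1 therefore gives $\log(DT)=\Omega(\ell/\log2\ell)$. By (4), $\lambda\ell=\Omega(k\log D)$ and $\ell=O(k\log D)$. Since $\lambda=O(\log(kDN))$, the first claim follows. The second follows from $\log(kDN)=O(\log(DT))$. ∎

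**Remark.** The reduction itself is unconditional. If LPN is only assumed hard for polynomial-size quantum circuits, it still excludes polynomial-time learning at $D=4$ and $p\ge n^{-1+\beta}$, for every fixed $\beta>0$. It also applies to any algorithm that merely decides whether $\sigma$ equals the known state $\sigma_U$ or is $0.7$-far from it in trace norm.
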